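# Convergence of Greedy Oriented Progression via a Shrinking Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem for Greedy Oriented Progression (GOP), due to Li, Chen and Wu (2026). The theorem says that iterates which come close to a local minimizer at a late enough time stay nearby with probability at least $1-\varepsilon$, and converge to it almost surely when they do. The original proof obtains the first assertion from Doob's maximal inequality and the second from the Robbins–Siegmund theorem. We obtain both from one telescoping sum and Markov's inequality, by stopping the iterates when they leave a slowly shrinking ball. No martingale theorem is invoked, all constants are preserved, and an almost sure polynomial rate follows at no extra cost. We also recover the $O(1/n)$ mean-square bound and the multi-start guarantee.

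## 1. Introduction

On a non-convex objective, a stochastic gradient method is attracted to a given minimizer only within some neighborhood of it, and noise can push the iterates out. A local convergence theorem therefore makes two assertions.

**Confinement:** with high probability, the iterates never leave the neighborhood.

**Convergence:** almost every trajectory that stays in the neighborhood tends to the minimizer.

Li, Chen and Wu (2026, Theorem 3.9) prove such a result for GOP, an algorithm that averages the points where successive descent rays meet the boundary of the feasible region. As is customary, they treat the two assertions separately. For confinement, they add a tail sum to the stopped squared distance and apply Doob's maximal inequality. For convergence, they use the theorem of Robbins and Siegmund (1971), which rests on the supermartingale convergence theorem, to show that the distance has a limit. A further step shows that this limit is zero.

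In this paper, we remove the second argument. A trajectory confined to a ball whose radius tends to zero converges, and the inward drift of GOP is strong enough to keep up with a slowly shrinking ball. The confinement calculation can thus be carried out for such a ball directly. Taking its initial radius to be that of the given neighborhood proves the first assertion. Letting the initial radius tend to infinity proves the second.

### 1.1. Contributions

- **One Estimate for Both Assertions:** We prove the main theorem of Li, Chen and Wu with its original constants and no added hypothesis. The complete proof is Appendix A.1. Beyond basic properties of conditional expectation, it uses Bernoulli's inequality, comparison of a sum with an integral, and Markov's inequality.
- **Rates and Multiple Starts:** The same estimate gives an almost sure polynomial rate. The mean-square bound and the multi-start guarantee each take a few further lines.

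### 1.2. Related Literature

**Local Convergence.** Stopping a Lyapunov function on exit from a neighborhood is classical (Kushner, 1967). Mertikopoulos et al. (2020) and Ko and Li (2022) prove confinement and convergence results for stochastic gradient descent (SGD). The use of many starting points with a boosted initial index comes from Chen et al. (2026). For GOP itself, we know of no proof other than that of Li, Chen and Wu. We keep their Lyapunov function and their one-step expansion.

**Alternatives to Robbins–Siegmund.** Two known elementary methods could be adapted to replace the Robbins–Siegmund step. Both begin by showing that the expected drift terms are summable.

- Neri, Pischke and Powell (2025, Theorems 2.8 and 3.4) deduce that the mean error is small along a subsequence. They then apply the maximal inequality of Ville (1939) to a compensated supermartingale started at those times.
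- One can instead pass to almost sure summability and apply a deterministic lemma on sequences with small increments (Alber et al., 1998, Proposition 2). Orabona (2020) uses an extension of this lemma for SGD.

In either case, a separate convergence argument follows the confinement estimate. Our proof needs no summability of the drift, no subsequence and no lemma on sequences.

**Weighted Maximal Inequalities.** The idea of reading almost sure convergence off a weighted maximal inequality goes back to Hájek and Rényi (1955) and Chow (1960); see also Fazekas and Klesov (2001). Our estimate is of this type, and we prove it by the first-passage argument familiar from the inequalities of Kolmogorov and Ville.

The closest work in optimization is that of Liu and Yuan (2022). They obtain almost sure rates by multiplying a contractive recursion by a power of the iteration index and then applying Robbins–Siegmund. We borrow the power weight. Shrinking envelopes also appear in time-uniform concentration bounds (Chen et al., 2023; Pham et al., 2025; Li, Luo and Zhang, 2026).

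These devices are therefore not new. Our observation is that, with the weight normalized to one at the entrance time, a single stopped estimate contains the whole GOP theorem, including its constants.

## 2. Preliminaries

### 2.1. Problem Setting

The goal is to minimize
$$
G(\theta)=E_{X\sim\Pi}[g(\theta,X)]
$$
over a bounded convex set $\Gamma\subset\mathbb R^d$, using the gradients $\nabla g(\theta,X_i)$ at independent samples $X_i\sim\Pi$. Let $\mathcal M_0$ be the set of local minimizers of $G$, and let $L=\sup_{x,y\in\Gamma}\|x-y\|$.

### 2.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\partial\Gamma$ for the boundary of $\Gamma$, $I\{A\}$ for the indicator of $A$, and $s\wedge t=\min(s,t)$. The ball with center $\theta$ and radius $r$ is $\mathcal B(\theta,r)$. All arguments apply whether balls are taken open or closed.

The filtration is $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n)$, or any larger one for which Assumption 3.1 below holds. We abbreviate $P_m=P(\cdot\mid\mathcal F_m)$ and $E_m=E[\cdot\mid\mathcal F_m]$. Relations between random variables hold almost surely.

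## 3. Theory and Algorithms

We recall the algorithm, isolate the two properties of it that we use, and then state the results.

### 3.1. The GOP Algorithm

**Algorithm 1** (Li, Chen and Wu, 2026). Given $\theta_0\in\Gamma$ and a batch size $B$, repeat for $n=1,2,\dots$:

1. Let $d_n$ be the unit vector in the direction of $\sum_{i=(n-1)B+1}^{nB}\nabla g(\theta_{n-1},X_i)$.
2. Take $Z_n\in\{\theta_{n-1}-td_n:t\ge0\}\cap\partial\Gamma$.
3. Set $\theta_n=\theta_{n-1}+(Z_n-\theta_{n-1})/(n+1)$.

If the batch gradient vanishes, any measurable choice of $Z_n$ in the closure $\overline\Gamma$ is allowed. A run with *boosted index* $m$ starts from a given $\theta_m$ and performs the steps $n>m$.

### 3.2. Properties of the Update

By convexity, every iterate lies in $\overline\Gamma$. Hence
$$
\|\theta_n-\theta_{n-1}\|\le \frac{L}{n+1}. \tag{1}
$$
The second property is the hypothesis of the original theorem.

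**Assumption 3.1** (Local Updating Alignment). Every $\theta\in\mathcal M_0$ admits constants $\delta'=\delta'(\theta)>0$ and $c'=c'(\theta)>0$ such that, for each $n\ge1$, on the event $\{\theta_{n-1}\in\mathcal B(\theta,\delta')\}$,
$$
E\big[\langle\theta-\theta_{n-1},\theta_n-\theta_{n-1}\rangle\mid\mathcal F_{n-1}\big]\ge\frac{c'}{n+1}\|\theta_{n-1}-\theta\|. \tag{2}
$$

*Remark 3.2.* This is Assumption 3.8 of Li, Chen and Wu. Their display conditions on $\mathcal F_n$, whereas their Lemma 3.7 and their proofs condition on $\mathcal F_{n-1}$. The printed version says that the inner product satisfies the bound *pathwise*, which implies (2). Our results therefore cover both readings. We do not need their other hypotheses, namely that $G$ is twice differentiable and that $\mathcal M_0$ is finite and avoids $\partial\Gamma$.

### 3.3. Convergence Results

For a given entrance time $m$, put
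$$
\Omega_{r,\theta}=\{\theta_n\in\mathcal B(\theta,r)\text{ for all }n\ge m\}.
$$
The following is Theorem 3.9 of Li, Chen and Wu, with a rate added in the last sentence.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $\theta\in\mathcal M_0$, $\varepsilon>0$ and $0<r\le\delta'$, and set*
$$
r_1=\frac{\sqrt\varepsilon\, r}{2},\qquad N_0=\Big\lceil\frac{2L^2}{r^2\varepsilon}\Big\rceil .
$$
*For every $m\ge N_0$, on the event $\{\theta_m\in\mathcal B(\theta,r_1)\}$,*
$$
P_m(\Omega_{r,\theta})\ge1-\varepsilon
\qquad\text{and}\qquad
P_m\big(\Omega_{r,\theta}\cap\{\theta_n\not\to\theta\}\big)=0. \tag{3}
$$
*Thus $\theta_n\to\theta$ with conditional probability one given $\Omega_{r,\theta}$. Moreover, $\|\theta_n-\theta\|^2=O(n^{-a})$ almost surely on $\Omega_{r,\theta}$, where $a=\min(1/3,\,c'/r)$.*

Li, Chen and Wu conclude informally that a growing set of starting points finds a global minimizer. The next statement makes this quantitative.

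**Corollary 3.4.** *Let $\theta^*\in\mathcal M_0$ be a global minimizer and $0<\varepsilon<1$, and take $r,r_1,N_0$ as above. Run GOP with boosted index $N_0$ from each point of a possibly random set $\mathcal X_k$ of $k$ points. Suppose each run satisfies Assumption 3.1, with $\mathcal X_k$ known at time $N_0$. Let $K_k$ count the starting points in $\mathcal B(\theta^*,r_1)$, and let $p_k$ be the probability that no run converges to $\theta^*$. Then*
$$
p_k\le P(K_k=0)+\varepsilon .
$$
*If the runs are independent given $\mathcal X_k$, then also $p_k\le E[\varepsilon^{K_k}]$.*

Under their condition $P(K_k\ge1)\to1$, the failure probability is therefore asymptotically at most the prescribed $\varepsilon$. For independent runs, it tends to zero whenever $K_k\to\infty$ in probability.

Finally, we recover the mean-square bound of their Theorem 3.10.

**Theorem 3.5.** *Suppose Assumption 3.1 holds. Let $\theta\in\mathcal M_0$ and $0<r\le\min(c',\delta')$. For all $n\ge m$,*
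$$
E\big[\|\theta_n-\theta\|^2I\{\Omega_{r,\theta}\}\big]\le\frac{n-m}{(n+1)^2}L^2+\frac{(m+1)^2}{(n+1)^2}r^2. \tag{4}
$$
*Under the pathwise version of Assumption 3.1, the right side bounds $\|\theta_n-\theta\|^2$ itself on $\Omega_{r,\theta}$, and hence also its conditional expectation given $\Omega_{r,\theta}$.*

The original bound is stated "given" $\Omega_{r,\theta}$, so the last sentence proves it under the assumption as printed. Under (2) alone, we read it as (4). Passing from (4) to a conditional expectation divides the right side by $P(\Omega_{r,\theta})$.

## 4. Conclusion and Discussion

### 4.1. Summary

Confinement and convergence of GOP are the cases $\lambda=r^2$ and $\lambda\to\infty$ of one inequality, (8) below. The proof never has to establish that a limit exists before identifying it. It also never applies (2) conditionally on $\Omega_{r,\theta}$, a step that would require care because this event depends on the future.

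### 4.2. Scope and Future Work

The proof uses (2) only through the weaker lower bound $\mu\|\theta_{n-1}-\theta\|^2/(n+1)$, with $\mu=c'/r$. Theorem 3.3 therefore holds under this quadratic condition for any $\mu>0$, with $a=\min(1/3,\mu)$.

This matters when noise persists at the minimizer. For example, take $\Gamma=[-1,1]$, $g(\theta,X)=(\theta-X)^2/2$, $X$ uniform on $\Gamma$, $B=1$ and an interior starting point. Then $E[Z_n\mid\mathcal F_{n-1}]=-\theta_{n-1}$, so the left side of (2) at $\theta=0$ equals $2\theta_{n-1}^2/(n+1)$. The quadratic condition holds, while (2) fails when $0<|\theta_{n-1}|<c'/2$. It would be useful to identify general noise models that give the quadratic condition at a fixed batch size.

We chose the exponent $a$ to preserve the original constants and do not claim that it is optimal.

## References

Alber, Ya. I., Iusem, A. N., and Solodov, M. V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81:23–35, 1998.

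Chen, X., Chen, Z., Gao, W. Y., Yan, X., and Zhang, G. Optimization via the strategic law of large numbers. *Proceedings of the National Academy of Sciences*, 123(4):e2519845123, 2026.

Chen, Z., Maguluri, S. T., and Zubeldia, M. Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740, 2023.

Chow, Y. S. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11:107–111, 1960.

Fazekas, I. and Klesov, O. A general approach to the strong law of large numbers. *Theory of Probability and Its Applications*, 45(3):436–449, 2001.

Hájek, J. and Rényi, A. Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283, 1955.

Ko, T. and Li, X. A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima. arXiv:2203.10973, 2022.

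Kushner, H. J. *Stochastic Stability and Control*. Academic Press, 1967.

Li, J., Luo, Y., and Zhang, X. Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833, 2026.

Li, X., Chen, X., and Wu, W. B. Optimization via Greedy Oriented Progression. Preprint, February 2026.

Liu, J. and Yuan, Y. On almost sure convergence rates of stochastic gradient methods. In *Conference on Learning Theory*, PMLR 178, 2022.

Mertikopoulos, P., Hallak, N., Kavis, A., and Cevher, V. On the almost sure convergence of stochastic gradient descent in non-convex problems. In *Advances in Neural Information Processing Systems*, 2020.

Neri, M., Pischke, N., and Powell, T. An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, 2025. Version of May 2026.

Orabona, F. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

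Pham, T., Rinaldo, A., and Sarkar, P. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A. Proofs

### A.1. Proof of Theorem 3.3

*Proof.* Recall that $a=\min(1/3,c'/r)$. For $n\ge m$, put
$$
V_n=\|\theta_n-\theta\|^2,\qquad w_n=\Big(\frac{n+1}{m+1}\Big)^{a},\qquad W_n=w_nV_n .
$$
Let $n>m$. On $\{\theta_{n-1}\in\mathcal B(\theta,r)\}$ we have $\|\theta_{n-1}-\theta\|\ge V_{n-1}/r$. Expanding the square and using (1) and (2) gives
$$
E[V_n\mid\mathcal F_{n-1}]\le\Big(1-\frac{2c'}{r(n+1)}\Big)V_{n-1}+\frac{L^2}{(n+1)^2}. \tag{5}
$$
By Bernoulli's inequality, $w_{n-1}/w_n=(1+\frac1n)^{-a}\ge1-\frac an\ge1-\frac{2c'}{r(n+1)}$. Multiplying (5) by $w_n$ therefore yields, on the same event,
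$$
E[W_n-W_{n-1}\mid\mathcal F_{n-1}]\le\frac{L^2}{(m+1)^a}(n+1)^{a-2}. \tag{6}
$$

Fix $\lambda>0$ and let
$$
\tau=\inf\{n\ge m:\ \theta_n\notin\mathcal B(\theta,r)\ \text{ or }\ W_n\ge\lambda\}.
$$
The event $\{\tau\ge n\}$ belongs to $\mathcal F_{n-1}$, and (6) holds on it. Hence, for every $N\ge m$,
$$
\begin{aligned}
E_m[W_{N\wedge\tau}]
&=V_m+\sum_{n=m+1}^{N}E_m\big[(W_n-W_{n-1})I\{\tau\ge n\}\big]\\
&\le V_m+\frac{L^2}{(m+1)^a}\int_{m+1}^\infty t^{a-2}\,dt\\
&=V_m+\frac{L^2}{(1-a)(m+1)}
\ \le\ \frac{\varepsilon r^2}{4}+\frac32\cdot\frac{\varepsilon r^2}{2}=\varepsilon r^2 .
\end{aligned} \tag{7}
$$
The last inequality uses $V_m\le r_1^2$, $a\le1/3$ and $m\ge N_0$. Markov's inequality now bounds $P_m(\tau\le N,\ W_\tau\ge\lambda)$ by $\varepsilon r^2/\lambda$. Letting $N\to\infty$,
$$
P_m(\tau<\infty,\ W_\tau\ge\lambda)\le\frac{\varepsilon r^2}{\lambda}. \tag{8}
$$

**Confinement.** Take $\lambda=r^2$. If $\theta_n\notin\mathcal B(\theta,r)$, then $W_n\ge V_n\ge r^2$. So $\tau<\infty$ always implies $W_\tau\ge r^2$, and (8) gives
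$$
P_m(\Omega_{r,\theta}^c)\le P_m(\tau<\infty)\le\varepsilon .
$$

**Convergence.** For every $\lambda$, the event $\Omega_{r,\theta}\cap\{\sup_nW_n=\infty\}$ is contained in the event in (8). Letting $\lambda\to\infty$ shows that it has probability zero. Thus $(W_n)$ is almost surely bounded on $\Omega_{r,\theta}$. In other words, $\|\theta_n-\theta\|^2=O(n^{-a})$ there, and $\theta_n\to\theta$. $\square$

The last paragraph needs only that the bound in (7) is finite and independent of $\lambda$. Convergence on $\Omega_{r,\theta}$ therefore holds for every $m$ and every position of $\theta_m$.

### A.2. Proof of Corollary 3.4

*Proof.* Condition on $\mathcal X_k$. By (3), each of the $K_k$ runs started in $\mathcal B(\theta^*,r_1)$ fails to converge to $\theta^*$ with probability at most $\varepsilon$. The probability that all runs fail is thus at most $\varepsilon$ when $K_k\ge1$, and at most $\varepsilon^{K_k}$ under conditional independence. Taking expectations gives both bounds. $\square$

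### A.3. Proof of Theorem 3.5

*Proof.* Let $A_n=\{\theta_j\in\mathcal B(\theta,r)\text{ for }m\le j\le n\}$ and $u_n=E[V_nI\{A_n\}]$. Inequality (5) was derived without any restriction on $m$ or $\theta_m$. Since $c'\ge r$, its coefficient of $V_{n-1}$ is at most $1-\frac{2}{n+1}\le\frac{n^2}{(n+1)^2}$. As $A_n\subset A_{n-1}\in\mathcal F_{n-1}$, we obtain
$$
(n+1)^2u_n\le n^2u_{n-1}+L^2\qquad(n>m).
$$
Summing and using $u_m\le r^2$ gives $(n+1)^2u_n\le(m+1)^2r^2+(n-m)L^2$. This proves (4), because $\Omega_{r,\theta}\subset A_n$.

Under the pathwise assumption, (5) holds without the expectation. On $\Omega_{r,\theta}$, the same recursion and initial bound then hold with $V_n$ in place of $u_n$, which proves the last assertion. $\square$
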